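# Removing the harmonic factor from the greedy approach to the k-Steiner Forest problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** k-Steiner Forest; Greedy; Set k-Cover; Prize-collecting; Approximation algorithm

**Abstract.** The k-Steiner Forest problem asks for a cheapest forest connecting at least $k$ of $l$ given pairs of vertices. It is usually approximated by repeatedly buying a cost-effective tree. By the coupling lemma of Zhang and Xia, an $\alpha$-approximation to the most cost-effective tree then gives ratio $\alpha H_k$. We show that the same subroutine gives ratio $2\alpha+2\ln\alpha+5$. Hence, on every class of graphs, the two problems have the same approximability up to a constant factor. The result follows from a general lemma for partial covering problems whose prize-collecting version can be approximated, and this lemma is nearly optimal for black-box algorithms on general set systems. The lemma also gives an $O(\log n)$-approximation to the cheapest 2-edge-connected subgraph containing $k$ terminals.

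## 1. Introduction

An instance of k-Steiner Forest (k-Forest for short) consists of an $n$-vertex graph $G$ with nonnegative edge costs, a set $D$ of $l$ vertex pairs called demands, and an integer $k\ge1$. A solution is a forest connecting at least $k$ demands, and its cost is to be minimized. The case $k=l$ is Steiner Forest, which has a 2-approximation [1,8]. Hajiaghayi and Jain [10] introduced the general problem and related its hardness to that of Densest k-Subgraph.

Segev and Segev [16] obtained ratio $O(n^{2/3}\log l)$ by Lagrangian relaxation, and Zhang and Xia [21] obtained $O(n^{2/3}\log k)$ greedily. Gupta, Hajiaghayi, Nagarajan and Ravi [9] lowered the exponent to $1/2$. Recently Chlamtáč [6] gave a randomized $n^{0.3+\epsilon}$-approximation.

The greedy algorithms share one outer loop. While $k'>0$ demands are still needed, they buy a tree that approximately minimizes its cost divided by the number of new demands it connects, counting at most $k'$ of them. Zhang and Xia isolated this loop in a coupling lemma, which extends Slavík's analysis [18] of Set k-Cover: an $\alpha$-approximation in each iteration gives ratio $\alpha H_k$, where $H_k=1+\frac12+\dots+\frac1k$. The logarithm disappears when $\alpha$ is a fixed positive power of the remaining target [9]. For a general subroutine, the logarithmic loss is still present in recent work [6,22].

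For general set systems the factor $H_k$ is inherited from Set Cover. For forests, however, covering everything is easy. So we ask: *is k-Forest really harder, by a factor growing with $k$, than finding one cost-effective tree?*

### 1.1. Our results and techniques

The answer is no. An $\alpha$-approximation to the most cost-effective tree gives a $(2\alpha+2\ln\alpha+5)$-approximation to k-Forest, and the converse reduction loses nothing (Theorem 5). Neither reduction changes the graph or its costs. This improves the reduction for every subroutine; it does not lower the exponent in [6].

We work in the framework of Set k-Cover, where the family of sets may be exponentially large. Suppose that the prize-collecting version can be approximated with factor $\beta$ on the cost and factor $\lambda$ on the penalty. We replace $\alpha H_k$ by
$$\beta+\alpha(2+\ln\lambda)+\epsilon$$
(Lemma 2). For $1<\lambda\le\beta$, no black-box algorithm making polynomially many calls beats either $\beta+\alpha\ln\lambda$ or $2\alpha$ (Theorem 3).

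The algorithm runs the greedy loop $k$ times. After each run it discards the sets that it bought, but remembers the elements covered before the last purchase. The prize-collecting algorithm, applied to these elements, supplies the starting solution of the next run. We show that a run can be expensive only if it improves our bound on how much of a fixed optimal solution has been missed. This cannot happen in every run.

The lemma has uses beyond forests. It gives ratio $O(\log n)$ for the cheapest 2-edge-connected subgraph with $k$ terminals (Theorem 6), where the best earlier ratio that we know is $O(\log n\log k)$ [4,14]. It also removes the logarithm from the reduction of Minimum k-Union to Densest Subhypergraph in [7] (Corollary 7).

## 2. The restarting greedy algorithm for Set k-Cover

Let $U$ be a finite set and $\mathcal S$ a family of subsets of $U$ with nonnegative costs. For $F\subseteq\mathcal S$, let $c(F)$ be its total cost and $\operatorname{cov}(F)$ its union. Set k-Cover asks for a cheapest $F$ with $|\operatorname{cov}(F)|\ge k$. We assume that the instance is feasible. Fix an optimal solution $F_{\rm opt}$, of cost $OPT$, and a set $O\subseteq\operatorname{cov}(F_{\rm opt})$ with $|O|=k$.

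The family is accessed through two polynomial time subroutines. Their parameters $\alpha,\beta,\lambda\ge1$ are known and may depend on the instance, with $\alpha$ polynomially bounded.

Given $R\subseteq U$ and an integer $q\ge1$, the *cost-effectiveness* of a set $S$ meeting $R$ is
$$\frac{c(S)}{\min\{q,|S\cap R|\}}.$$
This is the function $\text{cost-ef}_v$ of [21], with $q$ in place of $k'$. The first subroutine, $\mathcal H(R,q)$, returns a set meeting $R$ whose cost-effectiveness is at most $\alpha$ times the minimum.

The second subroutine, $\mathcal P(X,\pi)$, takes $X\subseteq U$ and a penalty $\pi>0$. We call it a *$(\beta,\lambda)$-algorithm* if its output $F$ satisfies
$$c(F)+\pi\,|X\setminus\operatorname{cov}(F)|\le\beta\,c(F^*)+\lambda\pi\,|X\setminus\operatorname{cov}(F^*)|\quad\text{for all }F^*\subseteq\mathcal S.\tag{1}$$
An ordinary $\beta$-approximation to the prize-collecting problem is a $(\beta,\beta)$-algorithm.

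### 2.1. The restarting lemma

We begin with the usual averaging argument.

**Lemma 1.** *If $|O\cap R|\ge q$, then $S=\mathcal H(R,q)$ satisfies*
$$c(S)\le\alpha\,OPT\cdot\frac{\min\{q,|S\cap R|\}}{q}.\tag{2}$$

**Proof.** The numbers $\min\{q,|S'\cap R|\}$, for $S'\in F_{\rm opt}$, sum to at least $\min\{q,|O\cap R|\}=q$. So some $S'\in F_{\rm opt}$ has cost-effectiveness at most $OPT/q$. □

The algorithm takes an estimate $B$ of $OPT$.

**Algorithm $\mathcal D$**

**input:** An instance of Set k-Cover and a number $B>0$.
**output:** A family covering at least $k$ elements.

1. **let** $X\leftarrow\emptyset$
2. **for** $h=k,k-1,\dots,1$ **do**
3. &emsp;**let** $F\leftarrow\mathcal P\big(X,\ \alpha B/(\lambda h)\big)$
4. &emsp;**while** $|\operatorname{cov}(F)|<k$ **do**
5. &emsp;&emsp;**let** $X\leftarrow\operatorname{cov}(F)$
6. &emsp;&emsp;add $\mathcal H\big(U\setminus X,\ \max\{h,\,k-|X|\}\big)$ to $F$
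7. &emsp;**let** $F_h\leftarrow F$
8. **return** the cheapest of $F_1,\dots,F_k$

Each execution of step 6 covers a new element. Thus $\mathcal D$ makes $k$ calls to $\mathcal P$ and at most $k^2$ calls to $\mathcal H$.

**Lemma 2** (*The Restarting Lemma*). *Given $\mathcal H$ and a $(\beta,\lambda)$-algorithm $\mathcal P$, Set k-Cover can be approximated within $\beta+\alpha(2+\ln\lambda)+\epsilon$, for any $0<\epsilon\le1$, in time polynomial in the input size and $1/\epsilon$.*

**Proof.** Suppose first that $B\ge OPT$. Let $X_h$ be the value of $X$ at the start of round $h$, and let $X_0$ be its final value. All these sets have fewer than $k$ elements. So the numbers $g_h=|O\setminus X_h|$ satisfy $g_k=k$ and $g_0\ge1$. Choose the smallest $h$ with $g_h\le h$. Then
$$h\ge1,\qquad g_h\le h,\qquad g_{h-1}\ge h.$$
We bound the cost of $F_h$. Write $\pi=\alpha B/(\lambda h)$.

Consider step 3 of round $h$. Let $b=|X_h\setminus O|$. Since $|X_h|=k-g_h+b<k$, we have $b<g_h\le h$. Let $F'$ be the output of $\mathcal P$, and let $d=|X_h\setminus\operatorname{cov}(F')|$. Taking $F^*=F_{\rm opt}$ in (1) gives
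$$c(F')+\pi d\le\beta\,OPT+\lambda\pi b.$$
The number of elements still needed is
$$k_1=\max\{0,\,k-|\operatorname{cov}(F')|\}\le k-|X_h|+d=g_h-b+d.$$
Consequently
$$c(F')+\pi k_1\le\beta\,OPT+\pi\big(g_h+(\lambda-1)b\big)\le\beta\,OPT+\alpha B.\tag{3}$$
If $k_1=0$, then $F_h=F'$ and (3) already bounds its cost.

Otherwise let $S_1,\dots,S_r$ be the sets added in round $h$, and let $k_j$ be the number of elements needed just before $S_j$ is added. The values assigned to $X$ during this round increase, and the last of them is $X_{h-1}$. Each of them therefore satisfies $|O\setminus X|\ge g_{h-1}\ge h$. Each also satisfies $|O\setminus X|\ge k-|X|$. Hence (2) holds for every call to $\mathcal H$ in this round.

It follows that $c(S_r)\le\alpha\,OPT$. For $j<r$, the set $S_j$ covers exactly $k_j-k_{j+1}$ new elements, so
$$c(S_j)\le\alpha\,OPT\,\frac{k_j-k_{j+1}}{\max\{h,k_j\}}\le\alpha\,OPT\int_{k_{j+1}}^{k_j}\frac{dt}{\max\{h,t\}}.$$
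The function $1/\max\{h,t\}-1/(\lambda h)$ is nonnegative on $[0,\lambda h]$ and negative afterwards. Its integral over $[0,\lambda h]$ is $\ln\lambda$. Therefore
$$\sum_{j<r}c(S_j)\le\alpha\,OPT\Big(\ln\lambda+\frac{k_1}{\lambda h}\Big)\le\alpha\,OPT\ln\lambda+\pi k_1.$$
Together with (3), this gives
$$c(F_h)\le(\beta+\alpha\ln\lambda)\,OPT+\alpha B+c(S_r).\tag{4}$$
In both cases the claimed ratio follows if $OPT\le B\le(1+\epsilon/\alpha)OPT$.

To find such a $B$, run the ordinary greedy algorithm, which always sets $q$ to the number of elements still needed. Let $C$ be the cost of its solution. By (2), each of its at most $k$ sets costs at most $\alpha\,OPT$, so $C/(\alpha k)\le OPT\le C$. If $C=0$, return this solution. Otherwise run $\mathcal D$ for every $B=C(1+\epsilon/\alpha)^{-j}\ge C/(\alpha k)$, $j=0,1,\dots$, and return the cheapest output. □

Two features of the proof will be useful. First, it needs only that $\mathcal H$ returns a set meeting $R$, and that (2) holds when $|O\cap R|\ge q$. Second, by (4), one of the two terms $\alpha$ pays for a single set. It shrinks if $\mathcal H$ returns only cheap sets.

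Several earlier works avoid a harmonic factor in partial covering. Blum, Ravi and Vempala [3] obtained a constant ratio for k-MST by combining a routine that reaches a fraction of the target with one derived from prize-collecting. Their combination is the closest in spirit to ours. Könemann, Parekh and Segev [13] reduced partial cover to prize-collecting algorithms that preserve the Lagrangian multiplier, which here means $\lambda=1$.

For explicitly listed families with hereditary LP rounding factor $\gamma$, Inamdar and Varadarajan [11] obtained ratio $2\gamma+2$. Chekuri, Quanrud and Zhang [5] improved this to $\frac{e}{e-1}(\gamma+1)$. Their LP has a variable for each set. The standard way to solve it approximately for an implicit family would need a version of $\mathcal H$ with weighted elements, and would multiply their ratios by $\alpha$. Lemma 2 uses only the unweighted subroutine of [21], and adds $\beta$ to the loss.

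### 2.2. Lower bounds for black-box algorithms

Call an algorithm for Set k-Cover *black-box* if it accesses $\mathcal S$ only through $|U|^{O(1)}$ calls to $\mathcal H$ and $\mathcal P$, and outputs only sets returned by these calls. It may be randomized. It must achieve its ratio with probability at least $2/3$ for every set system and every pair of subroutines meeting their guarantees.

**Theorem 3.** *Fix constants $\alpha\ge1$ and $\beta,\lambda>1$.*

(a) *If $\lambda\le\beta$, no black-box algorithm has a constant ratio below $\beta+\alpha\ln\lambda$.*

(b) *No black-box algorithm has a constant ratio below $2\alpha$.*

**Proof.** Each construction has a fixed family of *public* sets and one random *hidden* set $Q$ of cost 1. With probability $1-o(1)$ we will have $|Q|\ge k$, and hence $OPT\le1$.

The *public answer* to a call is an optimal answer among the public sets, with ties broken in a fixed way. For $\mathcal P$, this means that it minimizes the left side of (1). The subroutines give the public answer whenever it meets their guarantee, and a truly optimal answer otherwise.

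We show that, for each fixed call, the public answer is invalid with probability $|U|^{-\omega(1)}$. Fix the random bits of the algorithm. The run in which every answer is public does not depend on $Q$, and by a union bound it is the actual run with probability $1-o(1)$. It then suffices to bound the cost of public solutions. When checking validity, we need only compare with competitors that use $Q$.

(a) Fix $0<\eta<1$ and $1/\lambda<p<p'<1$, and let $m\to\infty$. Put $U=\{1,\dots,m^2\}$ and $k=m^2-\lceil p'm\rceil$. The public sets are $W=\{m+1,\dots,m^2\}$, of cost $\beta-\eta$, and the singletons $\{i\}$, of cost $c_i=\min\{\alpha/i,\,m^{-1/2}\}$. Let $Z$ contain each $i\le m$ independently with probability $p$, and put $Q=U\setminus Z$. Then $|Q|\ge k$ with probability $1-o(1)$.

In a call $\mathcal H(R,q)$, the cost-effectiveness of $Q$ is at least $1/|R|$. The singleton of the largest element of $R$ has cost-effectiveness at most $\alpha/|R|$. So the public answer is valid.

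In a call $\mathcal P(X,\pi)$, give each $i\in X$ with $i\le m$ the weight $\min\{c_i,\pi\}$. Let $w$ be the total weight, and $w_Z$ the weight in $Z$. The public answer has value at most $\beta-\eta+w$. Every element of $Z$ is either left uncovered by $F^*$ or covered by its singleton. Since $\lambda\le\beta$, the right side of (1) is at least $\beta+\lambda w_Z$ whenever $Q\in F^*$.

So the answer is valid unless $w>\eta$ and $w_Z<w/\lambda$. The variable $w_Z$ has mean $pw$ and is a sum of independent terms in $[0,m^{-1/2}]$. By Chernoff's bound, this event has probability $e^{-\Omega(\sqrt m)}$.

The costs $c_i$ are nonincreasing, and equal $\alpha/i$ for $i>p'm$ when $m$ is large. A public solution containing $W$ therefore costs at least
$$\beta-\eta+\sum_{\lceil p'm\rceil<i\le m}\frac{\alpha}{i}=\beta-\eta+\alpha\ln\frac1{p'}-o(1).$$
One without $W$ costs at least $\sum_{\lceil p'm\rceil<i\le m^2}\alpha/i$, which tends to infinity. Taking $\eta$ small and $p'$ close to $1/\lambda$ proves (a).

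(b) Fix $0<\eta<1/2$ and let $k\to\infty$. Let $|U|=k^3$, and let $Q$ be a uniformly random $k$-subset of $U$. Put $s=\lceil\sqrt k\rceil$. The public sets are all *small* sets, of size $s$ and cost 1, and all *large* sets, of size $\lceil(1-\eta)k\rceil$ and cost $(1-\eta)\alpha$.

In a call $\mathcal H(R,q)$, put $v=\min\{q,|R|,k\}$. The cost-effectiveness of $Q$ is at least $1/v$. Some large set $S$ has $\min\{q,|S\cap R|\}\ge(1-\eta)v$, and so has cost-effectiveness at most $\alpha/v$. The public answer is valid.

In a call $\mathcal P(X,\pi)$, suppose first that $|X|\le k^2$. Then
$$\Pr[\,|X\cap Q|\ge s\,]\le\binom{|X|}{s}k^{-2s}\le\frac1{s!}.$$
Outside this event, a small set can replace $Q$ in any $F^*$ at no loss.

Now suppose that $|X|>k^2$, that $Q\in F^*$, and that $k$ is large. If $F^*$ leaves at least $k^2/2$ elements of $X$ uncovered, deleting $Q$ multiplies the penalty by at most $1+2/k\le\lambda$. Otherwise $F^*$ has at least $k/2$ sets, so $c(F^*)\ge k/4$. Replacing $Q$ by two large sets that cover it then adds at most $2\alpha\le(\beta-1)c(F^*)$ to the cost. In both cases (1) holds for the public answer.

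Finally, a public solution contains two large sets or at least $(\eta k-1)/s$ small sets. For large $k$ it costs at least $2(1-\eta)\alpha$. Taking $\eta$ small proves (b). □

## 3. Approximating k-Forest

### 3.1. Finding a prize-collecting solution

We obtain $\mathcal P$ from the threshold rounding of Bienstock et al. [2], with the random threshold of Goemans (see [19]). We include the argument because we need the two factors separately.

Say that a covering problem is *$\gamma$-roundable* if there are a nonnegative cost vector $w$ of polynomial dimension and nonnegative matrices $A_e$, $e\in U$, with entries of polynomial bit length, such that:

1. given $x\ge0$ and $e$, a row minimizing $A_ex$ can be found in polynomial time;
2. for each $F\subseteq\mathcal S$ there is an $x\ge0$ with $w\cdot x\le c(F)$ and $A_ex\ge\mathbf 1$ for all $e\in\operatorname{cov}(F)$;
3. given $Y\subseteq U$ and $x\ge0$ with $A_ex\ge\mathbf 1$ for all $e\in Y$, a family covering $Y$ at cost at most $\gamma\,w\cdot x$ can be found in polynomial time.

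**Lemma 4.** *A $\gamma$-roundable problem has a $(\beta,\lambda)$-algorithm for all rational $\lambda>1$ and $\beta\ge\gamma\lambda\ln\frac{\lambda}{\lambda-1}$.*

**Proof.** By the ellipsoid method, minimize $\beta\,w\cdot x+\lambda\pi\sum_{e\in X}z_e$ subject to $x,z\ge0$ and $A_ex\ge(1-z_e)\mathbf 1$ for $e\in X$. By property 2, the optimum is at most the right side of (1).

Choose $\theta$ uniformly from $[0,1/\lambda]$. Apply property 3 to $Y=\{e\in X:z_e\le\theta\}$ and the vector $x/(1-\theta)$. The resulting cost bound has expectation
$$\gamma\,(w\cdot x)\,\lambda\int_0^{1/\lambda}\frac{d\theta}{1-\theta}\le\beta\,w\cdot x.$$
Each $e\in X$ lies outside $Y$ with probability at most $\lambda z_e$. So for some $\theta$, the cost bound plus $\pi|X\setminus Y|$ is at most the LP optimum. Lowering $\theta$ to the nearest value in $\{0\}\cup\{z_e:e\in X\}$ preserves $Y$ and does not increase the cost bound. It therefore suffices to try those values that lie in $[0,1/\lambda]$. □

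### 3.2. The restarting algorithm for k-Forest

As in [21], let $U=D$, and regard each tree of $G$ as the set of demands that it connects. A forest is identified with its components. Conversely, a spanning forest of the union of a family of trees connects all their demands and costs no more.

The ordinary greedy algorithm does lose the factor $H_k$ here, even when $\alpha=1$ and $G$ is a tree. Take an edge $ab$ of cost $1+\eta$, where $0<\eta<1$. Add $k$ demands whose sources are attached to $a$ and whose sinks are attached to $b$ by edges of cost zero. For $j=1,\dots,k$, add one more demand whose ends are joined by an edge of cost $1/j$, and attach one end to $a$ at cost 2. When $j$ demands are still needed, the edge of cost $1/j$ is the most cost-effective tree. So the greedy algorithm pays $H_k$, while $OPT\le1+\eta$.

**Theorem 5** (*The Main Theorem*). *Consider any class of graphs with edge costs, with arbitrary demands.*

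(a) *If the most cost-effective tree can be approximated within $\alpha$ in polynomial time, where $\alpha$ is known and polynomially bounded, then k-Forest can be approximated within $2\alpha+2\ln\alpha+5$ in polynomial time.*

(b) *If k-Forest can be approximated within $\rho$ in polynomial time, then so can the most cost-effective tree.*

**Proof.** (a) Let $w$ be the vector of edge costs. For a demand $e$, let the rows of $A_e$ be the incidence vectors of the cuts separating its ends. Property 1 is a minimum cut computation, and property 2 is immediate. The algorithms of [1,8] connect any set of demands at cost at most twice the optimum of this cut LP. Hence the problem is 2-roundable.

Apply Lemma 4 with $\lambda=1+2/\alpha$. Since $\ln(1+t)/t$ is decreasing and $\alpha\ge1$,
$$2\lambda\ln\frac{\lambda}{\lambda-1}=2\ln\Big(1+\frac\alpha2\Big)+\frac4\alpha\ln\Big(1+\frac\alpha2\Big)\le2\ln\alpha+6\ln\frac32.$$
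As $6\ln\frac32<2.44$, we may choose $\beta\le2\ln\alpha+5/2$. Also $\alpha\ln\lambda\le2$. Lemma 2 with $\epsilon=1/2$ gives the stated ratio.

(b) Given $R$ and $q$, run the k-Forest algorithm on the demands $R$ with every feasible target $j\le q$. Return the most cost-effective component found.

Let $T^*$ be a most cost-effective tree, and let $j$ be the denominator of its cost-effectiveness. The forest found for target $j$ costs at most $\rho\,c(T^*)$. The denominators of its components sum to at least $j$. So one component has cost-effectiveness at most $\rho\,c(T^*)/j$. □

In total, the algorithm in part (a) makes $O(\alpha k^2\log(2\alpha k))$ calls to $\mathcal H$, all on the original graph.

### 3.3. Two related problems

In the problem k-2EC we are given an $n$-vertex graph with nonnegative edge costs and a set of terminals. We seek a cheapest 2-edge-connected subgraph containing at least $k$ terminals, where each edge may be bought once. The subroutine in the next proof follows the approach of [4,14], which finds a subgraph of low density and prunes it. The pruning by nowhere-zero flows is from [14]. The saving comes from Lemma 2.

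**Theorem 6.** *k-2EC can be approximated within $O(\log n)$ in polynomial time.*

**Proof.** Assume $k\ge2$. Guess a terminal $r$ of an optimal solution; we then need $k-1$ other terminals. For a terminal $v\ne r$, let $K_v$ be a cheapest union of two edge-disjoint $r$–$v$ paths, found by minimum cost flow. This graph is connected and has even degrees, so it is 2-edge-connected. Guess the largest value $L$ of $c(K_v)$ among the terminals of the optimum. Then $L\le OPT$.

Let $U$ consist of the terminals $v\ne r$ for which $K_v$ exists and $c(K_v)\le L$. The covering sets are the 2-edge-connected subgraphs containing $r$. Any union of them is again 2-edge-connected.

This problem is 2-roundable. For $v\in U$, impose the constraints
$$x(\delta(Z))\ge2\qquad\text{and}\qquad x(\delta(Z)\setminus\{f\})\ge1$$
for every cut $\delta(Z)$ separating $v$ from $r$ and every edge $f\in\delta(Z)$. After scaling the first constraint by $1/2$, these are the rows of $A_v$. Properties 1 and 2 are clear.

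For property 3, replace every coordinate of $x$ exceeding 1 by 1. Each relevant cut still has value at least 2. This follows from the first constraint if none of its edges was changed, follows from the second if one was, and is immediate if two or more were. Jain's algorithm [12] then finds, at cost at most $2w\cdot x$, a subgraph with two edge-disjoint paths from $r$ to each terminal of $Y$. We keep its 2-edge-connected component containing $r$. By Lemma 4, there is a $(3,2)$-algorithm.

It remains to achieve (2) with $\alpha=10H_n+2$. Given $R$ and $q$, minimize $w\cdot x$ subject to
$$x,y\ge0,\qquad\sum_{v\in R}y_v=1,\qquad A_vx\ge y_v\mathbf 1\quad(v\in R).$$
For some $j$, the $j$-th largest coordinate $\tau$ of $y$ is at least $1/(jH_n)$. Rounding $x/\tau$ gives a covering subgraph $J$ with $t\ge j$ terminals of $R$. If $|O\cap R|\ge q$, the LP optimum is at most $OPT/q$, so
$$c(J)\le2H_n\,OPT\cdot t/q.$$
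If $t\le q$, return $J$.

Suppose that $t>q$. By Seymour's theorem [17], every bridgeless graph has an orientation carrying a circulation with values in $\{1,\dots,5\}$, and one can be found in polynomial time [20]. Thus $J$ has a closed walk of cost at most $5c(J)$ that uses every edge, each in one direction only. Mark one visit to each of the $t$ terminals. By averaging, some subwalk $W$ through $q$ cyclically consecutive marks costs at most $5c(J)q/t$. Let $a$ and $b$ be its first and last terminals, and return $W\cup K_a\cup K_b$.

This graph is 2-edge-connected. A cut that splits the vertices of $K_a\cup K_b$ contains two edges of that subgraph. Any other cut is crossed by $W$ in both directions, and hence along two distinct edges. The graph contains at least $q$ terminals of $R$. If $|O\cap R|\ge q$, it costs at most $10H_n\,OPT+2L\le\alpha\,OPT$.

So (2) holds, and the theorem follows from Lemma 2 and the first remark after it. □

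Minimum k-Union asks for $k$ hyperedges of a hypergraph whose union is smallest. Densest Subhypergraph asks for $s$ vertices that contain the most hyperedges. An $\alpha$-approximation to the latter was known to give ratio $O(\alpha\log k)$ for the former [7].

**Corollary 7.** *A polynomial time $\alpha$-approximation to Densest Subhypergraph gives a polynomial time $(\alpha+2)$-approximation to Minimum k-Union. The same holds when both problems are restricted to graphs.*

**Proof.** Let the elements be the hyperedges. A vertex set covers the hyperedges inside it, at cost equal to its size. The prize-collecting problem is solved exactly by a minimum cut [15], so $\beta=\lambda=1$.

Guess $s=B=OPT$, abandoning a guess if a call covers nothing new. Let $\mathcal H(R,q)$ run the given algorithm on $R$ with parameter $s$. Its output costs at most $OPT$ and covers at least $|O\cap R|/\alpha$ elements of $R$, so it satisfies (2) whenever $|O\cap R|\ge q$. Now (3) and (4), with $c(S_r)\le OPT$, give the result. □

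## 4. Discussion

By Theorem 5, the approximability of k-Forest on any class of graphs is determined up to a constant factor by that of the most cost-effective tree. A constant ratio for either problem gives a constant ratio for the other. Likewise, a super-constant hardness result for k-Forest, even one below $\log k$, transfers to the single-tree problem.

Two questions remain. The lower bounds of Theorem 3 use general set systems, so they do not exclude a reduction with ratio $(1+o(1))\alpha$ that exploits the structure of trees. Also, for $1<\lambda\le\beta$, Lemma 2 and Theorem 3 determine the best black-box ratio only up to an additive $2\alpha$, and its exact value is open.
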